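# Tilting the cone: tight iteration bounds for weighted primal-dual path following

Claude

*Autonomous unpublished manuscript*

The algorithm of Monteiro and Adler keeps the vector of complementary products in a narrow cone around the diagonal and takes $O(\sqrt nL)$ iterations. We determine how much can be gained by tilting the axis of this cone, that is, by weighting the barrier with complete knowledge of the problem. We consider feasible methods which never increase the duality gap and keep each step inside one such cone. With a fixed axis, $\Omega(\sqrt nL)$ steps are needed in the worst case, for $L$ of order between $\sqrt n$ and $2^{n/20}$ and weights in $[1,2^{\kappa\sqrt n}]$, where $\kappa>0$ is an absolute constant. If the axis may change at every step, $\Omega(n^{1/3}L)$ steps are needed, for $L$ of order between $n^{1/6}$ and $2^{n/20}$ and weights in $[1,2^{\kappa n^{1/6}}]$. Both bounds are tight. For the second, the matching weights are shown to exist but are not computed.

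*Key words:* Interior-point methods, linear programming, weighted central path, target following, lower bounds.

## 1. Introduction

We study the dual pair of linear programs

$$(\mathrm P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad(\mathrm D)\quad \max\{b^Ty:\ A^Ty+z=c,\ z\ge0\},$$

where $A$ is an $m\times n$ matrix and the data are integers of size $L$. Monteiro and Adler [11] describe their $O(\sqrt nL)$ algorithm in the space of the products $x_iz_i$. There the iterates descend inside a cone whose axis is the vector of all ones. They close by suggesting that a better choice of the penalty parameter, the step size and the initial point may accelerate the method.

Every interior point lies on a weighted central path [9], so a free choice of the initial point amounts to a free choice of the axis. The axis may also move during the run, as in the target-following methods of Jansen et al. [4]. This paper proves lower bounds for methods which have all these freedoms at once. The problem is fixed first, and the weights are chosen afterwards. The restrictions are those of the abstract, made precise in Definition 2.1 and Theorem 4.1. Under them, a fixed axis does not improve the order $\sqrt nL$. A moving axis improves it to $n^{1/3}L$ and no further. Both lower bounds follow from one trade-off between steps and changes of axis.

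Earlier lower bounds which grow as a power of $n$ concern the unweighted path. Sonnevend, Stoer and Zhao [14] related the iteration count to a curvature integral. Todd and Ye [15] proved that long-step methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. They allow wider neighborhoods than we do, but their directions aim at the unweighted path. Deza, Nematollahi and Terlaky [3] reached $\sqrt n$ up to logarithmic factors by adding redundant constraints to a Klee–Minty cube. Mut and Terlaky [12] obtained $n^{1/2-\epsilon}$ predictor-corrector iterations for a constant reduction of the gap. The last two constructions work by imposing bad weights, so they do not apply to a method which chooses its own.

Allamigeon et al. [1] proved an exponential lower bound, which was extended to all self-concordant barriers in [2]. Their data are exponentially long, and the resulting iteration counts do not exceed the order of $L$. On the algorithmic side, reweighting underlies the improvements of Mądry [8], Lee and Sidford [7], and Kathuria, Liu and Sidford [5]. We know of no earlier lower bound for freely chosen weights which exceeds $L$ by a power of $n$.

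Our construction borrows three devices: the oscillating system of [1], in the form given by Kaul and Végh [6]; a polygon approximating a conic, as in Powell [13]; and repeated constraints, as in [3]. The new ingredient is a coupling of two polygons in which the heavier one always presses the iterates against the lighter one.

Section 2 defines the class of methods, and Section 3 constructs the problems. Section 4 proves the lower bounds, and Section 5 shows that they are attained. Section 6 discusses their scope.

## 2. Theoretical background

As in [11], we work under the following assumption.

**Assumption 2.1.** Problem (P) has a feasible point with $x>0$, problem (D) has one with $z>0$, and $\operatorname{rank}(A)=m$.

Operations on vectors are componentwise, $e$ is the vector of ones, and $\log$ has base 2. Let $W$ be the set of feasible $w=(x,y,z)$ with $x,z>0$. Put $f(w)=xz$, and let $g(w)=x^Tz$ be the duality gap. Any two solutions of the linear equations of (P) and (D) satisfy

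$$(x-x')^T(z-z')=0.\tag{2.1}$$

The size is that of [11]. If $\Delta$ is the largest absolute value of a subdeterminant of $A$, then

$$L=\lceil\log(1+\Delta)\rceil+\lceil\log(1+\|c\|_\infty)\rceil+\lceil\log(1+\|b\|_\infty)\rceil+\lceil\log(m+n)\rceil .$$

We use the following standard fact (see [9]; smoothness follows from the implicit function theorem).

**Proposition 2.1.** *The map $f$ is a bijection from $W$ onto the positive orthant, with a smooth inverse.*

An *axis* is a vector of *weights* $\omega\ge e$. Write $|\omega|=\sum_i\omega_i$ and $\|h\|_{p,\omega}=(\sum_i\omega_i|h_i|^p)^{1/p}$. Then $\|h\|_\infty\le\|h\|_{4,\omega}\le\|h\|_{2,\omega}$. The *parameter* $\mu$ and the *error* $\varepsilon$ of $w\in W$ with respect to $\omega$ are defined by

$$\mu=g(w)/|\omega|,\qquad f(w)=\mu\,\omega\,(e+\varepsilon).$$

The *cone* with axis $\omega$ is

$$C(\omega)=\{w\in W:\ \|\varepsilon\|_{2,\omega}\le\tfrac12\}.$$

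For $\omega=e$, it contains every neighborhood allowed in [11].

**Definition 2.1.** A *trajectory* with $N$ steps consists of points $w^0,\dots,w^N\in W$ and axes $\omega^1,\dots,\omega^N$ such that, for each $k$, we have $g(w^k)\le g(w^{k-1})$ and the segment $[w^{k-1},w^k]$ lies in $C(\omega^k)$. A *change of axis* occurs at $w^k$ if $\omega^{k+1}\ne\omega^k$.

The directions are arbitrary. The usual choice is the *Newton direction* for a target $\hat\mu\omega$, given by

$$z\Delta x+x\Delta z=\hat\mu\omega-f(w),\qquad A\Delta x=0,\qquad A^T\Delta y+\Delta z=0 .$$

For this direction it is enough to check the endpoints.

**Proposition 2.2.** *Let $\hat\mu\ge0$ and $0<\alpha\le1$. If $w$ and $w^+=w+\alpha\Delta w$ lie in $C(\omega)$, then so does the segment between them.*

**Proof.** At $w+s\alpha\Delta w$, $0\le s\le1$, the parameter is $\mu_s=(1-s\alpha)\mu_0+s\alpha\hat\mu$. The vector $h_s=f/\omega-\mu_se$ equals $(1-s\alpha)h_0+s^2\alpha^2\Delta x\Delta z/\omega$. Hence

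$$h_s=(1-s)\bigl(1+s(1-\alpha)\bigr)h_0+s^2h_1 .$$

Since $(1-\alpha)\mu_0\le\mu_1$, we get $\|h_s\|_{2,\omega}\le\frac12((1-s)\mu_0+s\mu_1)=\mu_s/2$. In particular, no product vanishes on the segment. □

Definition 2.1 therefore covers the algorithm of [11] and the predictor-corrector method of [10]. It also covers their weighted variants, with any search over $\alpha\le1$ and $0\le\hat\mu\le\mu$ which keeps the iterates in the cone.

## 3. The linear programs

Let $\kappa=2^{-64}$ and $K=2^{65}$. No attempt is made to optimize constants. Let $n\ge2$, $T$ and $\ell$ satisfy

$$K\log n\le\ell\le\min\{T,\sqrt n\},\qquad T\le2^{n/20}.\tag{3.1}$$

Define

$$H=\lfloor2^{-54}\ell\rfloor,\qquad r=2^{39}H,\qquad M=2^{6r},\qquad q=\lfloor n/(10rH)\rfloor .$$

Then $H\ge160$, $2^{-16}\ell\le r\le2^{-15}\ell$ and $q\ge n/(20rH)\ge n/\ell^2\ge1$. Let $d\ge1$ be the integer with

$$80\cdot2^dr\le T<160\cdot2^dr .\tag{3.2}$$

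Put $\rho_d=M^6$ and $\rho_{j-1}=\rho_j^2$ for $j=d,\dots,1$, so that $\log\rho_0=36\cdot2^dr$.

Let $\lambda_0<\dots<\lambda_{2rH}$ be the numbers $2^i(1+j/H)$, for integers $-r\le i<r$ and $0\le j<H$, together with $2^r$. Consecutive values of $\ln\lambda_i$ differ by at least $1/(2H)$.

We describe (D) by inequalities, whose slacks form the vector $z$. The objective is to maximize $-t$. The $m=2d+5$ variables are $t$, $u_1,v_1,\dots,u_d,v_d$, $a_1,a_2,s_1,s_2$. Write $u_0=t$, $v_0=1$, $u=u_d$ and $v=v_d$.

The first group of inequalities, the *clock*, is a rescaled form of the system in [1, 6]:

$$t\ge0,\qquad 0\le u_j\le\rho_ju_{j-1},\quad u_j\le\rho_jv_{j-1},\quad 0\le v_j\le u_{j-1}+v_{j-1}\qquad(1\le j\le d).\tag{3.3}$$

The second group is

$$0\le a_1\le Mu,\quad a_1\le M^4v,\qquad 0\le a_2\le Mv,\quad a_2\le M^4u.\tag{3.4}$$

With the abbreviations

$$P_1=a_1+\frac{s_2}M,\quad Q_1=u+\frac{s_2}M,\qquad P_2=a_2+\frac{s_1}M,\quad Q_2=v+\frac{s_1}M,$$

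the third group consists of two *polygons*, $\nu=1,2$:

$$s_\nu\ge0,\qquad P_\nu/\lambda_i+\lambda_iQ_\nu-2s_\nu\ge0\quad(0\le i\le2rH).\tag{3.5}$$

The inequalities involving $\lambda_i$ are called *facets*. They hold whenever $P_\nu,Q_\nu\ge0$ and $s_\nu\le\sqrt{P_\nu Q_\nu}$. The facet with $\lambda_i=1$ gives

$$s_\nu\le\max\{P_\nu,Q_\nu\}.\tag{3.6}$$

The system (3.4)–(3.5) is unchanged if we exchange $u$ with $v$ and the index 1 with 2.

Each inequality of (3.5) is listed $q$ times. This gives $q(4rH+4)\le n/2$ inequalities, while (3.3) and (3.4) contain $5d+7\le n/2$. We add copies of $t\ge0$ until there are exactly $n$. Let $I_\nu$ index all copies of the facets of polygon $\nu$, and let $I=I_1\cup I_2$. Then

$$|I|\ge4qrH\ge n/5\ge256.\tag{3.7}$$

Finally, put $g_0=M\rho_0$ and $g_1=1/\rho_0$. By (3.2),

$$\ln(g_0/g_1)\le3\ln\rho_0\le80\cdot2^dr\le T.\tag{3.8}$$

To obtain integer data, multiply facet $i$ by $\lambda_i(2^rH)^2M$. This rescales its slack and its primal variable inversely, and so preserves $f$, the cones and the trajectories. We use the scaled facets only in the next proposition.

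**Proposition 3.1.** *The problem satisfies Assumption 2.1 and has optimal value zero. Moreover, $L=\Theta(T)$ and $2^{-L}\le g_1<g_0\le2^L$.*

**Proof.** Setting all variables to zero is feasible, and hence optimal. For a strictly feasible point, take $t=1$ and choose the other variables successively, positive and small.

By (3.3), (3.4) and (3.6), the feasible points with $t$ below any given bound form a bounded set. Thus $A$ has rank $m$, and the logarithmic barrier problem for (D) has a solution. Its multipliers form a positive feasible point of (P).

The coefficients of $u_{j-1}$ and $v_{j-1}$ are at most $\rho_j$ in absolute value. Those of $u,v,a_1,a_2,s_1,s_2$ are at most $M^4$. Therefore

$$\Delta\le m!\,M^{24}(\rho_1\cdots\rho_d)^2\le m!\,\rho_0^4 .$$

Also $\|b\|_\infty=1$ and $\|c\|_\infty=\rho_1$, so $L=O(T)$.

The variables $t,u$ and the inequalities $u_1\le\rho_1t$, $a_1\le Mu$ give a subdeterminant of absolute value $\rho_1M$. Hence $2^L\ge\rho_1^2M=g_0\ge1/g_1$, and $L=\Omega(T)$. □

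## 4. Lower bounds

We first state the main result and derive its consequences.

**Theorem 4.1.** *Let $n,T,\ell$ satisfy (3.1), and consider the problem of Section 3, which has $n$ primal variables and size $L=\Theta(T)$. Suppose that a trajectory has all weights in $[1,2^{\kappa\ell}]$, starts with gap at least $g_0$ and ends with gap at most $g_1$. Then at least one of the following holds:*

(a) *it has more than $\sqrt n\,T/\ell$ changes of axis;*

(b) *it has at least $\kappa\,n^{1/4}\ell^{1/2}\,T$ steps.*

Call a trajectory *complete* if it takes the gap from at least $2^L$ to at most $2^{-L}$. By Proposition 3.1, complete trajectories meet the conditions on the gap. In both corollaries, $n$ is sufficiently large.

**Corollary 4.1 (fixed axis).** *For $\sqrt n\le T\le2^{n/20}$, there is a problem with $n$ variables and size $L=\Theta(T)$ on which every complete trajectory with one axis and weights at most $2^{\kappa\sqrt n}$ has $\Omega(\sqrt nL)$ steps. For $K\log n\le T\le\sqrt n$, the same holds with weights at most $2^{\kappa T}$ and the bound $\Omega(n^{1/4}L^{3/2})$.*

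**Proof.** Take $\ell=\min\{T,\sqrt n\}$. Alternative (a) is impossible. □

**Corollary 4.2 (moving axis).** *For $n^{1/6}\le T\le2^{n/20}$, there is a problem with $n$ variables and size $L=\Theta(T)$ on which every complete trajectory with weights at most $2^{\kappa n^{1/6}}$ has $\Omega(n^{1/3}L)$ steps.*

**Proof.** Take $\ell=n^{1/6}$. There are more steps than changes of axis, so either alternative gives at least $\kappa n^{1/3}T$ steps. □

The idea behind Theorem 4.1 is as follows. As the gap falls, the ratio $u/v$ sweeps back and forth about $T/\ell$ times. During one part of each sweep, all facet slacks of polygon 2 grow with $s_1$, so their weight pushes $s_1$ against polygon 1. During another part, the roles are reversed. The trajectory must therefore pass very close to about $\ell^2$ successive facets of the lighter polygon, at a cost of about $q^{1/4}$ steps each. To avoid this it must redistribute a constant fraction of the weight within the sweep, which takes about $\sqrt n$ changes of axis.

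We begin the proof by bounding the effect of one step.

**Lemma 4.1.** *Let $[w,w']\subset C(\omega)$, and let $z_i,z_j$ be slacks of inequalities which are each listed at least $q$ times. Then*

$$\left|\ln\frac{z_i'}{z_j'}-\ln\frac{z_i}{z_j}\right|\le\left|\ln\frac{g(w')}{g(w)}\right|+10q^{-1/4}.$$

**Proof.** Let $w''$ be the midpoint, and let $\varepsilon,\varepsilon',\varepsilon''$ be the errors of the three points. Copies of an inequality have the same slack, and all weights are at least 1. We may therefore choose the copy $i$ so that $\varepsilon_i^2+\varepsilon_i'^2+\varepsilon_i''^2\le3/(4q)$. These three errors are then at most $\delta=\min\{\frac12,q^{-1/2}\}$ in absolute value.

Put $\beta=\frac12\ln\bigl(x_iz_i'/(x_i'z_i)\bigr)$ and $\gamma=\frac12\ln(g(w')/g(w))$. Expanding the product at the midpoint gives

$$4f_i''-f_i-f_i'=x_iz_i'+x_i'z_i=2\sqrt{f_if_i'}\,\cosh\beta .$$

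By (2.1), the parameter of $w''$ is $(\mu+\mu')/2$. Hence

$$\cosh\beta\le\frac{1+3\delta}{1-\delta}\cosh\gamma\le(1+8\delta)\cosh\gamma\le\cosh(4\sqrt\delta)\cosh\gamma\le\cosh(|\gamma|+4\sqrt\delta).$$

Now $\ln(z_i'/z_i)=\beta+\frac12\ln(f_i'/f_i)$, and the last term differs from $\gamma$ by at most $\frac12\ln\frac{1+\delta}{1-\delta}\le\sqrt\delta$. Thus

$$|\ln(z_i'/z_i)-\gamma|\le|\gamma|+5q^{-1/4}.$$

The same holds for $j$, and the lemma follows by subtraction. □

For the rest of the section, fix a trajectory as in Theorem 4.1. We regard it as a continuous curve traversed in time.

**Lemma 4.2.** *At every point $w$ of the trajectory:*

(a) *$z\ge\hat z/\sqrt M$ for the slack vector $\hat z$ of any feasible point of (D) with the same value of $t$;*

(b) *$g(w)/\sqrt M\le t\le g(w)$.*

**Proof.** For every $i$,

$$\frac{x_iz_i}{g(w)}\ge\frac1{2|\omega|}\ge\frac1{2n2^{\kappa\ell}}\ge2^{-3r}=M^{-1/2}.\tag{4.1}$$

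In (a), the two points have the same dual objective value. So $x_i\hat z_i\le x^T\hat z=g(w)$, and (a) follows from (4.1).

Since the optimal value is zero, $t\le g(w)$. The equation of $Ax=b$ belonging to $t$ reads $\sum_ix_i\,\partial z_i/\partial t=1$, and all its coefficients are nonnegative. The multiplier of $t\ge0$ is therefore at most 1, and (4.1) gives $t\ge g(w)/\sqrt M$. □

A *sweep* is a time interval with $u/v\le M^{-5}$ at one end and $u/v\ge M^5$ at the other.

**Lemma 4.3.** *There are $2^d$ sweeps with disjoint interiors, during which the gap stays in $[g_1,g_0]$.*

**Proof.** Put $\hat u_0=t$, $\hat v_0=1$, and

$$\hat u_j=\rho_j\min\{\hat u_{j-1},\hat v_{j-1}\},\qquad\hat v_j=\hat u_{j-1}+\hat v_{j-1}.$$

By induction, $u_j\le\hat u_j$ and $v_j\le\hat v_j$ at every feasible point. These upper bounds are themselves feasible, with $a_\nu=s_\nu=0$. Write $R_j(t)=\hat u_j/\hat v_j$. By Lemma 4.2(a), the ratio $u/v$ on the trajectory is within a factor $\sqrt M$ of $R_d(t)$.

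We claim that $[2/\rho_0,\rho_0/2]$ contains $2^j+1$ increasing values of $t$ at which $R_j$ is alternately at most $2/\rho_j$ and at least $\rho_j/2$. For $j=0$, take the endpoints. For the inductive step, note that

$$R_j=\rho_j\,\frac{\min\{R_{j-1},1\}}{1+R_{j-1}}.$$

At each point chosen for $j-1$, this is at most $2\rho_j/\rho_{j-1}=2/\rho_j$. Between two consecutive such points there is one with $R_{j-1}=1$, and there $R_j=\rho_j/2$. This proves the claim.

By Lemma 4.2(b), the trajectory starts with $t>\rho_0/2$ and ends with $t<2/\rho_0$. Consider the first times at which it reaches the $2^d+1$ values for $j=d$. Since $\rho_d=M^6$, these times delimit $2^d$ sweeps. At these times the gap lies in $[g_1,g_0]$ by Lemma 4.2(b), and it is monotone in between. □

Call a sweep *quiet* if its interior contains at most $\sqrt{|I|}/32$ changes of axis. For $i\in I$, let $p_i=f_i/\sum_{j\in I}f_j$.

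**Lemma 4.4.** *For every quiet sweep there are an index $\nu\in\{1,2\}$ and constants $\bar p_i$ with $\sum_{i\in I}\bar p_i\le4$ such that, throughout the sweep,*

$$p_i\le\bar p_i\quad(i\in I),\qquad\sum_{i\in I_\nu}p_i\ge\tfrac14 .$$

**Proof.** For an axis $\omega$, put $\pi_i=\omega_i/\sum_{j\in I}\omega_j$ for $i\in I$. Let $w\in C(\omega)$. The Cauchy–Schwarz inequality gives $\sum_{i\in I}\pi_i|\varepsilon_i|\le1/(2\sqrt{|I|})$. With $\bar\varepsilon=\sum_{i\in I}\pi_i\varepsilon_i$, we have $p_i=\pi_i(1+\varepsilon_i)/(1+\bar\varepsilon)$. Hence

$$p_i\le3\pi_i,\qquad\|p-\pi\|_1\le2/\sqrt{|I|}.$$

Consecutive cones share a point, so a change of axis moves $\pi$ by at most $4/\sqrt{|I|}$ in the 1-norm. Over the steps which meet the interior of a quiet sweep, $\pi$ therefore has total variation at most $1/8$.

Let $\bar p_i$ be three times the largest value of $\pi_i$ over these steps. Then $\sum\bar p_i\le27/8$. Choose $\nu$ so that $I_\nu$ carries at least half of the first $\pi$. By (3.7), it always carries at least $\frac12-\frac18-2/\sqrt{|I|}\ge\frac14$ of $p$. □

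The next lemma describes the coupling of the polygons.

**Lemma 4.5.** *At a point of the trajectory with $M^3\le u/v\le M^5$:*

(a) *$\displaystyle\sum_{i\in I_1}p_i\,\frac{2s_1}{z_i}\ge\frac12\sum_{i\in I_2}p_i$;*

(b) *$P_1/Q_1\ge2^{2r}$ if $u/v=M^3$, and $P_1/Q_1\le2^{-2r}$ if $u/v=M^5$.*

**Proof.** Keep the clock variables, and set $a_1=s_1=M^3v$ and $a_2=s_2=0$. The result is feasible, so Lemma 4.2(a) gives $s_1\ge M^{5/2}v$ on the trajectory. Thus $s_1/M\ge Mv\ge\max\{a_2,v\}$, and so $P_2,Q_2\le2s_1/M$. A facet $i\in I_2$ with coefficient $\lambda$ therefore satisfies

$$s_1\frac{\partial z_i}{\partial s_1}=\frac{s_1}M\Bigl(\frac1\lambda+\lambda\Bigr)\ge\frac12\Bigl(\frac{P_2}\lambda+\lambda Q_2\Bigr)\ge\frac{z_i}2 .$$

The equation of $Ax=b$ belonging to $s_1$ reads $\sum_ix_i\,\partial z_i/\partial s_1=0$. Its only negative coefficients are those for $i\in I_1$, and they equal $-2$. Multiplying by $s_1$ yields $\sum_{I_1}2s_1x_i\ge\frac12\sum_{I_2}x_iz_i$, which is (a).

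Let $F=\max\{P_1,Q_1\}$, so that $F\ge u$. By (3.6),

$$s_2\le Mv+s_1/M\le u/M^2+F/M\le F .$$

If $u=M^5v$, then $a_1\le u/M$. Hence $F=Q_1$ and $P_1\le2Q_1/M$.

If $u=M^3v$, then $a_1=Mu$, $a_2=s_1=s_2=0$ is feasible with the same clock variables. By Lemma 4.2(a), $a_1\ge\sqrt M\,u$ on the trajectory. Hence $F=P_1$ and $Q_1\le2P_1/\sqrt M$.

Since $2/\sqrt M\le2^{-2r}$, part (b) follows. □

A *window* is a time interval between whose ends the ratio of two slacks of (3.5) changes by a factor of at least $\exp(21)$.

**Lemma 4.6.** *Every quiet sweep contains $rH$ windows with disjoint interiors.*

**Proof.** Lemma 4.5 also holds with the two polygons exchanged, so we may assume that $\nu=2$ in Lemma 4.4. Take a subinterval of the sweep on which $u/v$ stays in $[M^3,M^5]$ and passes from one end to the other. Put $\varphi=\frac12\ln(P_1/Q_1)$. The slack of the $i$th facet of polygon 1, divided by $2s_1$, is

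$$\sigma_i=\frac{\sqrt{P_1Q_1}}{s_1}\cosh(\varphi-\ln\lambda_i)-1 .$$

Let $B_i$ be the sum of the constants $\bar p$ over the copies of this facet. Lemmas 4.4 and 4.5(a) give, throughout the subinterval,

$$\sum_iB_i\le4,\qquad\sum_i\frac{B_i}{\sigma_i}\ge\frac18.\tag{4.2}$$

By Lemma 4.5(b), $\varphi$ takes every value $\ln\lambda_j$. Let $\tau_j$ be the first time it does so. These times are monotone in $j$. At time $\tau_j$, the inequality $\sigma_j>0$ means that $\sqrt{P_1Q_1}>s_1$. Consequently,

$$\sigma_i(\tau_j)\ge\cosh\frac{i-j}{2H}-1\ge\frac{(i-j)^2}{8H^2}\qquad(i\ne j).\tag{4.3}$$

Call $j\in\{0,\dots,2rH-1\}$ *good* if $\sigma_j(\tau_j)\le\exp(-21)/(8H^2)$, and *bad* otherwise. By (4.3), $\sigma_j(\tau_{j+1})\ge1/(8H^2)$. So for good $j$, the interval between $\tau_j$ and $\tau_{j+1}$ is a window.

For bad $j$, relations (4.2) and (4.3) give

$$\frac18\le8H^2\Bigl(\exp(21)B_j+\sum_{i\ne j}\frac{B_i}{(i-j)^2}\Bigr).$$

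Sum this over the bad indices, using $\sum_{j\ne i}(i-j)^{-2}<4$. Their number is then at most

$$256\,(\exp(21)+4)H^2<2^{39}H^2=rH .$$

At least $rH$ indices are therefore good. □

**Proof of Theorem 4.1.** Suppose that (a) fails. By (3.2) and $r\le2^{-15}\ell$, there are at most $2^d\sqrt n/200$ changes of axis. By (3.7), a sweep which is not quiet contains more than $\sqrt n/72$ of them. At least half of the sweeps of Lemma 4.3 are thus quiet, and Lemma 4.6 provides

$$J=2^{d-1}rH$$

windows with disjoint interiors. By (3.8) and $H\ge160$, the total decrease of $\ln g$ over these windows is at most $80\cdot2^dr\le J$.

Cut the windows at the points $w^k$. This gives at most $J+N$ pieces, each contained in one step. Summing Lemma 4.1 over the pieces, we obtain

$$21J\le J+10q^{-1/4}(J+N).$$

Hence $N\ge(2q^{1/4}-1)J\ge q^{1/4}J$. Finally, $q\ge n/\ell^2$ and $J\ge HT/320\ge2^{-64}\ell T$. This proves (b). □

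## 5. Matching trajectories

The first bound of Corollary 4.1 is attained by the algorithm of [11]. The following result shows that the other bounds are attained as well.

**Theorem 5.1.** *Consider any problem satisfying Assumption 2.1, and let $1\le\ell\le T$. From any point of the central path, there is a trajectory of full Newton steps, with $|\omega^k|=2n$ for all $k$, which divides the gap by at least $\exp(T)$ and has*

$$O(\sqrt n\,T/\ell)\ \text{ changes of axis},\qquad O(\sqrt n\,T/\ell+n^{1/4}\ell^{1/2}T)\ \text{ steps}.$$

*If only the initial gap is prescribed, and not the initial point, then one axis and $O(n^{1/4}T^{3/2})$ steps suffice.*

For $\ell\ge n^{1/6}$, both counts match Theorem 4.1 up to constant factors. Taking $\ell=n^{1/6}$ gives the converse of Corollary 4.2.

**Corollary 5.1.** *If Assumption 2.1 holds and $L=\Omega(n^{1/6})$, then there is a complete trajectory with weights at most $n+1$ and $O(n^{1/3}L)$ steps.*

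The proof uses two known ideas. Step lengths are governed by a 4-norm [10, 14], and fast coordinates can be slowed by raising their weights [5, 8].

Let $\mathcal A=\{\omega\ge e:\ |\omega|=2n\}$ and $\eta=1/20$. A *target* is a point $\bar w$ with $f(\bar w)=\mu\omega$ for some $\mu>0$ and $\omega\in\mathcal A$. A point $w\in W$ is *close* to this target if $g(w)=2n\mu$ and the vectors $\xi=x/\bar x-e$ and $\zeta=z/\bar z-e$ satisfy

$$\|\xi\|_{2,\omega}^2+\|\zeta\|_{2,\omega}^2\le\eta^2 .$$

By (2.1), the left side equals $\|\xi+\zeta\|_{2,\omega}^2$.

**Lemma 5.1.** *Let $w$ be close to $\bar w$. Let $\bar w^+$ be a target with data $\mu^+\le\mu$ and $\omega^+$, such that*

$$\|\ln(\bar x/\bar x^+)\|_{4,\omega^+}\le\eta,\qquad\|\ln(\bar z/\bar z^+)\|_{4,\omega^+}\le\eta,\qquad\|\omega/\omega^+-e\|_{2,\omega^+}\le\eta .$$

*Then the full Newton step from $w$ for $\mu^+\omega^+$ ends at a point $w^+$ close to $\bar w^+$, and $[w,w^+]\subset C(\omega^+)$.*

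**Proof.** All norms in this proof are weighted by $\omega^+$. They exceed those weighted by $\omega$ by a factor of at most $1.03$. The vectors $\hat\xi=x/\bar x^+-e$ and $\hat\zeta=z/\bar z^+-e$ thus have 4-norm at most $\exp(\eta)(1.03\eta+\eta)\le3\eta$.

Put $\xi^+=x^+/\bar x^+-e$ and $\zeta^+=z^+/\bar z^+-e$. The Newton equation can be written as

$$(e+\hat\zeta)\xi^++(e+\hat\xi)\zeta^+=\hat\xi\hat\zeta .$$

Since $\xi^+$ and $\zeta^+$ are orthogonal, $E=\|\xi^++\zeta^+\|_2$ satisfies $E\le9\eta^2+3\sqrt2\,\eta E$. Hence $E\le\eta$, and in particular $w^+\in W$. Also $g(w^+)=2n\mu^+$, because $\Delta x^T\Delta z=0$.

The errors of $w$ and $w^+$ with respect to $\omega^+$ are

$$(\omega/\omega^+-e)+(\omega/\omega^+)(\xi+\zeta+\xi\zeta)\qquad\text{and}\qquad\xi^++\zeta^++\xi^+\zeta^+ .$$

Both have 2-norm at most $3\eta$. At $(1-s)w+sw^+$, the vector of products is

$$(1-s)f(w)+sf(w^+)-s(1-s)\,\mu^+\omega^+(\xi^+-\hat\xi)(\zeta^+-\hat\zeta).$$

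The error there has 2-norm at most $3\eta+(4\eta)^2/4<\frac12$. □

**Lemma 5.2.** *For every interval of values of $\ln\mu$ of length $\ell\ge1$, there is $\omega\in\mathcal A$ such that the path $f(w)=\mu\omega$ satisfies*

$$\|(\ln x)'\|_{4,\omega},\ \|(\ln z)'\|_{4,\omega}\le4n^{1/4}\ell^{1/2}$$

*on that interval. Here primes denote derivatives with respect to $\ln\mu$.*

**Proof.** For $\omega\in\mathcal A$, write $(\ln z)'=e/2+h$, so that $(\ln x)'=e/2-h$. Let $V_i(\omega)$ be the maximum of $|h_i|$ on the interval, and let $V=\max_iV_i$. The $V_i$ are continuous by Proposition 2.1.

By Kakutani's fixed point theorem, some $\omega\in\mathcal A$ itself maximizes the linear function $\tilde\omega\mapsto\sum_i\tilde\omega_iV_i(\omega)^2$ over $\mathcal A$. For this $\omega$,

$$\sum_i\omega_iV_i^2\ge nV^2.\tag{5.1}$$

Weight all norms by $\omega$. The relation $x'^Tz'=0$ gives $\|h\|_2^2=n/2$, so $V\ge\frac12$. We also have

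$$x''/x=e/4+h^2-(h+h'),\qquad z''/z=e/4+h^2+(h+h').$$

The relation $x''^Tz''=0$ therefore gives $\|h+h'\|_2=\|e/4+h^2\|_2$. Consequently,

$$\|h'\|_2\le\sqrt{2n}\,\bigl(\tfrac34+\tfrac V2\bigr)\le2V\sqrt{2n}.$$

Bound $V_i^2$ by the initial value of $h_i^2$ plus $2\int|h_ih_i'|$. Summing and using the Cauchy–Schwarz inequality, we get

$$\sum_i\omega_iV_i^2\le n/2+4n\ell V .$$

With (5.1), this gives $V\le1+4\ell\le5\ell$. Finally,

$$\|e/2\pm h\|_4\le\tfrac12(2n)^{1/4}+(V^2n/2)^{1/4}\le4n^{1/4}\ell^{1/2}.\qquad\square$$

**Proof of Theorem 5.1.** The initial point is a target with axis $2e$. Cover the required range of $\ln\mu$ by $\lceil T/\ell\rceil$ consecutive intervals of length $\ell$, and choose an axis for each by Lemma 5.2. Within an interval, targets spaced at most $\eta/(4n^{1/4}\ell^{1/2})$ apart in $\ln\mu$ satisfy Lemma 5.1. Each interval thus takes $O(n^{1/4}\ell^{3/2})$ steps with one axis. With $\ell=T$, starting at the first of these targets, this proves the last assertion.

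It remains to pass, at fixed $\mu$, from $\omega\in\mathcal A$ to $\tilde\omega\in\mathcal A$ in $O(\sqrt n)$ steps. Let $\omega(\psi)=\omega\cos^2\psi+\tilde\omega\sin^2\psi$ for $0\le\psi\le\pi/2$. Since

$$\frac{(\tilde\omega_i-\omega_i)^2}{\omega_i(\psi)}\le\frac{\omega_i}{\cos^2\psi}+\frac{\tilde\omega_i}{\sin^2\psi},$$

the derivative of $\ln\omega(\psi)$ has $(2,\omega(\psi))$-norm at most $\sqrt{8n}$. Along the corresponding targets, this derivative is the orthogonal sum of the derivatives of $\ln\bar x$ and $\ln\bar z$. They therefore obey the same bound.

Use increments of $\psi$ of at most $\eta/(2\sqrt{8n})$. Within an increment, each weight changes by a factor of at most $\exp(\eta/2)$. The three norms in Lemma 5.1 are then at most $\exp(\eta)\,\eta/2\le\eta$, and $O(\sqrt n)$ increments suffice. □

## 6. Remarks

The problems of Section 3 have only $m=O(\log T)$ equations, and their entire input occupies $O(T+n\ell+n\log T)$ bits. For $T\ge n^{3/2}$, Corollaries 4.1 and 4.2 therefore also hold when $L$ denotes the total length of the input.

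Repeated facets are not needed for the $\Omega(\sqrt nL)$ bound. With one axis every sweep is quiet, and the proof with $q=1$ gives $N\ge J$. Our proofs of the other two bounds do use repetition.

The lower bounds concern the reduction of the gap on the problem as given. They do not restrict a method which reformulates the problem or identifies an optimal face early. They also depend on the narrow cone of [11], so they do not apply to wide neighborhoods or to the different norms and step rules of [5, 7, 8]. The upper limit on the weights enters only through (4.1), and we do not know whether it can be removed.

The weights of Theorem 5.1 come from a fixed point theorem and depend on the part of the path still ahead. Whether an algorithm can find such weights while solving only $O(n^{1/3}L)$ linear systems is left open.
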